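\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\val}{\operatorname{val}}
\newcommand{\loss}{\operatorname{loss}}

\title{\bf Maximizing Throughput in an M/G/1 Queue with Customer Abandonments and Observable Phases Is PSPACE-Hard}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines the complexity of maximizing long-run average throughput in a preemptive single-server queue with Poisson arrivals, a common exponential patience distribution, and acyclic phase-type service times with observable phases. A simple priority rule is known to be optimal when each customer needs one phase. We show that, for any fixed rational arrival and abandonment rates, computing an optimal stationary policy is PSPACE-hard as soon as a customer may need two phases, the total number of phases being part of the input. So is computing the optimal throughput to a prescribed number of bits. For all acyclic distributions, both problems can be solved to that accuracy in polynomial space. We also show that the optimal priority order can depend arbitrarily on the queue length over any finite range, and that in general no stationary policy is optimal for all abandonment rates.
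\end{abstract}

\section{Introduction}

When customers are impatient, the order in which a server attends to them affects how many are served at all. The simplest model of this effect has one server, Poisson arrivals, and the same exponential patience distribution for everyone. Even for this model, optimal policies have been found only for special service time distributions. Our objective is to explain why.

With a common abandonment rate, maximizing throughput is the same as minimizing the mean number in system. Without abandonments, the latter problem is well understood. Schrage \cite{Schrage} solved it for known service times. For unknown service times, the Gittins policy \cite{Gittins} is optimal in a stable $M/G/1$ queue. When service consists of observable phases with Markovian routing, Klimov \cite{Klimov} showed that a fixed priority ordering of the phases is optimal, and this ordering can be computed in polynomial time.

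Much of the work on queues with abandonments seeks similar rules through relaxations or limits. Atar et al.\ \cite{Atar} proved that the $c\mu/\theta$ rule is asymptotically optimal in overloaded many-server systems, and Dong and Ibrahim \cite{Dong} did the same for the shortest remaining processing time policy. Aalto \cite{Aalto} derived Whittle indices for service times with decreasing hazard rate. Larra\~naga et al.\ \cite{Lar} found that in a fluid model with class-dependent abandonment rates the optimal priority can switch with the state.

Exact results are scarcer. Down et al.\ \cite{Down} and Bhulai et al.\ \cite{Bhulai} gave conditions under which a priority rule is optimal for exponential service times. Our starting point is the paper of Wu, Ayhan, and Down \cite{WAD}. They showed that the Shortest Remaining Expected Processing Time (SREPT) policy maximizes throughput for Erlang and hyperexponential service times with observable phases, whatever the abandonment rate. They left two questions: what is the optimal policy for more general service times, and can it always be chosen independently of the abandonment rate?

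Existing hardness results concern other models. Papadimitriou and Tsitsiklis \cite{PT} proved that controlling multiclass queueing networks is EXP-complete and that restless bandits are PSPACE-hard. The latter result allows general dynamics for unattended arms, whereas an unattended customer can only leave. Xu et al.\ \cite{Xu} observed that selecting among expiring options with individual values and general expiration times includes the knapsack problem. Yan and Varma \cite{YV} recently showed that the optimal throughput of a matching system with a common abandonment rate is NP-hard to approximate, by encoding vertex cover in the compatibility graph. In the queue studied here there is no network or graph, and all customers have the same value and the same patience distribution. We know of no earlier hardness result for it.

We use the model of \cite{WAD}. Arrivals form a Poisson process of rate $\lambda>0$. Every customer, waiting or in service, abandons at rate $\theta>0$. Service times have a phase-type distribution, the phases are observable, and the server may preempt or idle. For any fixed rational $\lambda$ and $\theta$, we prove the following.
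\begin{enumerate}
\item[(i)] Computing an optimal stationary policy is PSPACE-hard even if no customer needs more than two phases. So is computing the optimal throughput to a prescribed number of bits (Theorem \ref{T:hard}).
\item[(ii)] For every acyclic phase-type distribution, both problems can be solved to a prescribed number of bits in polynomial space (Theorem \ref{T:space}).
\end{enumerate}
One phase per customer is the hyperexponential case of \cite{WAD}, so the threshold in (i) is sharp. Precomputation does not help: unless $\mathrm{PSPACE}\subseteq\mathrm{P/poly}$, optimal policies cannot in general be represented by circuits of polynomial size. We also prove, with no complexity assumption, that the optimal priority order can be prescribed freely at each of finitely many queue lengths, and separately for each of finitely many abandonment rates that satisfy a nondegeneracy condition (Theorem \ref{T:any}). The second question of \cite{WAD} thus has a negative answer for stationary policies. These are results about exact optimization. The total number of phases grows with the input, and the throughput differences in our instances are exponentially small, so good approximations are not excluded.

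The main idea is that, with $n$ customers present, a service time affects the future through its Laplace transform at $\theta,2\theta,\dots,n\theta$. These values can be adjusted independently. By perturbing service times we can therefore make the server behave as if it were paid an arbitrary price $C(i,n)$ for taking a class $i$ customer at queue length $n$. The queue length then acts as a clock in a sequential game against nature. To prove this game hard, we adapt a reduction of Papadimitriou et al.\ \cite{PPSW} for online matching.

\section{Systems With Two-Phase Service Times}\label{S:two}

We formulate the problem for general phase-type distributions and then specialize to two phases per customer.

\subsection{Problem Formulation}

There are $K$ phases. An arriving customer starts in phase $k$ with probability $\sigma_k$, and phase $k$ is served at rate $\mu_k>0$. After phase $k$, the customer enters phase $l$ with probability $P_{kl}$ and completes service with the remaining probability $P_{k0}$. The distribution is \emph{acyclic} if no phase can be entered twice. Its \emph{depth} is the largest number of phases that one customer can need.

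The state $s=(x_1,\dots,x_K)$ counts the customers in each phase, and $|s|=\sum_kx_k$. The action set is $A(s)=\{k:x_k>0\}\cup\{0\}$, where $0$ means idling. Let $e_k$ be the $k$th unit vector and $e_0=0$. Under action $a$, the reward rate is $r(s,a)=\mu_aP_{a0}$ and the generator is
\begin{align*}
G_af(s)={}&\lambda\sum_{k=1}^K\sigma_k\big(f(s+e_k)-f(s)\big)+\theta\sum_{k=1}^Kx_k\big(f(s-e_k)-f(s)\big)\\
&+\mu_a\sum_{l=0}^KP_{al}\big(f(s-e_a+e_l)-f(s)\big).
\end{align*}
The reward and the last term are zero for $a=0$. The state process $X(t)$ starts empty. Let $g(\pi)$ be the lower limit of the expected average reward of a nonanticipating policy $\pi$, and let $g^*=\sup_\pi g(\pi)$. A \emph{stationary} policy is a map $s\mapsto\pi(s)\in A(s)$.

Under every policy, $|X(t)|$ is dominated by the $M/M/\infty$ queue in which customers leave only by abandoning. If $T_\emptyset$ denotes the time to reach the empty state, it follows that
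\begin{equation}\label{E:dom}
\PP(|X(t)|\ge n)\le\frac{(\lambda/\theta)^n}{n!},\qquad \E_sT_\emptyset\le\frac{|s|\,e^{\lambda/\theta}}{\theta}.
\end{equation}
The first bound also applies to the customers of a Poisson substream, with its rate in place of $\lambda$. A stationary policy has a unique stationary distribution $\PP_\pi$, and $\PP_\pi(0)\ge e^{-\lambda/\theta}$. If $f$ and $G_af$ are bounded and $a(t)$ is the action at time $t$, Dynkin's formula gives
\begin{equation}\label{E:dynkin}
g(\pi)=\liminf_{T\to\infty}\frac1T\,\E\int_0^T\big(r(X(t),a(t))+G_{a(t)}f(X(t))\big)\,\mathrm{d}t .
\end{equation}

Fix rational $\lambda,\theta>0$. The input to our two problems is a phase-type distribution, with rational parameters written in binary, and an integer $b$ written in unary.
\begin{itemize}
\item The \emph{value problem} is to output a number within $2^{-b}$ of $g^*$.
\item The \emph{policy problem} is to output an action for a state given in unary. For each distribution and each $b$, the outputs must form a stationary policy $\pi$ with $g(\pi)\ge g^*-2^{-b}$.
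\end{itemize}
An exactly optimal stationary policy solves the policy problem for every $b$. We call a problem PSPACE-hard if every language in PSPACE can be decided in polynomial time with access to any solver for it.

We will compare the queue with finite models, using the next lemma. Its proof is in the Appendix, and $\|\cdot\|$ is the maximum norm.

\begin{lemma}\label{L:finite}
Let the arrival rate be $\alpha\ge0$, and let arrivals that find $L$ customers be lost. Replace each $A(s)$ by a nonempty subset, and replace $r$ by a reward rate $\rho$ that vanishes in the empty state. Put $\tau=Le^{\alpha/\theta}/\theta$.

(i) The optimality equation $\gamma=\max_a\{\rho(s,a)+G_ah(s)\}$, $|s|\le L$, has a unique solution with $h(0)=0$. The number $\gamma$ is the optimal average reward, and $\|h\|\le2\tau\|\rho\|$.

(ii) If $f(0)=0$ and $\psi(s)=\max_a\{\rho(s,a)+G_af(s)\}-\gamma$, then
\[|f(s)-h(s)|\le\sup_\pi\E_s^\pi\int_0^{T_\emptyset}|\psi(X(t))|\,\mathrm{d}t.\]

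(iii) If $h^\circ$ is the solution for the same rewards and $\alpha=0$, then $\|h-h^\circ\|\le5\alpha\tau^2\|\rho\|$.
\end{lemma}

\subsection{Optimality of Arbitrary Priority Orders}\label{S:prices}

Consider the following \emph{selling game}, specified by a number of classes $I$, an integer $H\ge2$, a rate $\mu>0$, and prices $C(i,n)$ for $1\le i\le I$ and $1\le n\le H$. A player holds a stock $x\in\mathbb{N}^I$ of $n=|x|\le H$ items. With probability $\mu/(\mu+n\theta)$, the player must sell one item of a class $i$ of the player's choice and receives $C(i,n)$. Otherwise a uniformly chosen item is lost. This is repeated until no item is left. The optimal expected revenue satisfies $W(0)=0$ and
\begin{equation}\label{E:game}
(\mu+n\theta)W(x)=\mu\max_{i:x_i>0}Q(x,i)+\theta\sum_ix_iW(x-e_i),\qquad Q(x,i):=C(i,n)+W(x-e_i).
\end{equation}

We will build a queue whose optimal policies play this game almost optimally. Let $\Theta$ be a finite set of positive rational abandonment rates such that
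\begin{equation}\label{E:distinct}
\text{the $|\Theta|H$ numbers } k\theta,\quad 1\le k\le H,\ \theta\in\Theta,\quad\text{are distinct.}
\end{equation}
This always holds when $\Theta$ has one element. The \emph{data} of the construction are $I$, $H$, $\mu$, a price table $C_\theta$ for each $\theta\in\Theta$, positive class probabilities $p_1,\dots,p_I$, and a tolerance $\delta>0$, all rational. We omit the subscript $\theta$ when one rate is considered at a time.

Given a large $\Lambda$ and a small $\alpha$, set
\[m=|\Theta|H+1,\qquad\nu_j=j\Lambda\quad(1\le j\le m),\qquad\eps=\alpha^{H+1},\qquad L=2H+2.\]
The service time distribution is as follows.
\begin{itemize}
\item With probability $\alpha p_i/\lambda$, a customer is \emph{regular} and begins in first phase $i$, which has rate $\mu$. It then enters second phase $j$, which has rate $\nu_j$, with probability $1/m+\eps a_{ij}$. Service ends after the second phase.
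\item With probability $1-\alpha/\lambda$, a customer is \emph{slow} and needs a single phase of rate $\eps^2$.
\end{itemize}
The numbers $a_{ij}$ are chosen in Lemma \ref{L:rank}. The only purpose of slow customers is to bring the total arrival rate up to $\lambda$. A regular customer is \emph{fresh} in its first phase and \emph{started} in its second. We identify a stock $x$ with the state that has $x_i$ customers in first phase $i$ and no others.

Let $N$ be the length of the data, with $H$ written in unary. A number is \emph{moderate} if it is at most $2^{P(N)}$ for a polynomial $P$ that depends only on $\lambda$ and $\Theta$. We first take $\Lambda$ to be a sufficiently large moderate power of two. After that, $O(y)$ denotes a quantity whose absolute value is at most $y$ times a moderate constant that \emph{does not depend on $\alpha$}. Finally, we take $1/\alpha$ to be a sufficiently large moderate power of two. Thus $\Lambda$, $\alpha$, and $\eps$ have polynomially many bits.

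\subsubsection{Choice of the routing probabilities}

The \emph{base model} has only regular customers, arrival rate $\alpha$, buffer size $L$, and routing probabilities $1/m$. In the rest of Section \ref{S:two}, $G_a$ denotes its generator. Let $(g_0,u)$ solve its optimality equation with reward $r$, and let $u^\circ$ be the solution for $\alpha=0$. The first phases can be merged in this model, so by uniqueness $u$ depends on the fresh customers only through their number. Write $u(n)$ for its value with $n$ fresh customers and no others, and $u(n;j)$ if there is also one customer in second phase $j$.

Call an action \emph{good} if it serves a started customer when there is one, and otherwise serves a fresh customer when there is one. Define
\[c(n)=\frac{\mu n\theta}{\mu+n\theta},\qquad V(s)=k+\sum_{l=1}^n\frac{\mu}{\mu+l\theta},\]
where $s$ has $n$ fresh and $k$ started customers.

\begin{lemma}\label{L:base}
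We have $0\le V-u^\circ\le\theta L^2/\Lambda$. In the base model, including the case $\alpha=0$, every action that is not good satisfies
\[r(s,a)+G_au(s)\le g_0-c(1)/2.\]
In states with at most one started customer, every good action satisfies $r(s,a)+G_au(s)=g_0$.
\end{lemma}

\begin{proof}
First let $\alpha=0$. Abandonments contribute $-k\theta-c(n)$ to $r+G_aV$. Serving a fresh customer contributes $c(n)$, and serving a started customer contributes zero. Therefore
\begin{equation}\label{E:V}
r(s,a)+G_aV(s)=\begin{cases}-k\theta&\text{if $a$ serves a fresh customer,}\\-k\theta-c(n)&\text{otherwise.}\end{cases}
\end{equation}
This is nonpositive, so Dynkin's formula gives $u^\circ\le V$. Under good actions, \eqref{E:V} is zero except while a started customer is served, and then it is at least $-\theta L$. The expected total time spent serving started customers is at most $L/\Lambda$. Hence $u^\circ\ge V-\theta L^2/\Lambda$.

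For an action that is not good, \eqref{E:V} is at most $-\min\{\theta,c(1)\}=-c(1)$. Such an action does not serve a started customer, so its service and abandonment rates sum to at most $\mu+L\theta$. Lemma \ref{L:finite}(iii) gives $u=u^\circ+O(\alpha)$, and so for $\alpha\ge0$,
\[r(s,a)+G_au(s)\le-c(1)+(\mu+L\theta)\theta L^2/\Lambda+O(\alpha)\le-c(1)/2.\]
Since $g_0\ge0$, the second claim follows. The maximum in the optimality equation is thus attained by a good action. With at most one started customer, all good actions have the same value by symmetry.
\end{proof}

By Lemma \ref{L:base}, the numbers $g_0$, $u(n)$, and $u(n;j)$ solve the Poisson equation of a Markov chain with at most $(L+1)(m+1)$ states. They can therefore be computed exactly in polynomial time. The next lemma is the key step.

\begin{lemma}\label{L:rank}
One can compute in polynomial time rational numbers $a_{ij}=O(1)$ such that
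\begin{equation}\label{E:a}
\sum_{j=1}^ma_{ij}=0,\qquad\sum_{j=1}^ma_{ij}u_\theta(n-1;j)=C_\theta(i,n)\quad\text{for }1\le n\le H,\ \theta\in\Theta.
\end{equation}
\end{lemma}

\begin{proof}
For each $i$, \eqref{E:a} is a system of $m$ equations in $m$ unknowns. It suffices to show that its matrix is nonsingular when $\alpha=0$. Indeed, that matrix has rational entries of polynomial length, so its inverse then has moderate norm, and the matrix for $\alpha>0$ differs from it by $O(\alpha)$.

Fix $\theta$, and let $Y_j(n)=1+u^\circ(n)-u^\circ(n;j)$. By Lemma \ref{L:base}, the optimality equation in state $(n;j)$ reads
\[\big(\nu_j+(n+1)\theta\big)Y_j(n)=B(n)+n\theta Y_j(n-1),\qquad B(n):=\theta+n\theta\big(u^\circ(n)-u^\circ(n-1)\big),\]
where terms multiplied by $n$ are absent for $n=0$. Write $B(n)=\sum_{k=0}^n\binom nk\beta_k$, so that $\beta_k$ is the $k$th forward difference of $B$ at zero. Using $n\binom{n-1}{k}=(n-k)\binom nk$, we obtain by induction
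\begin{equation}\label{E:Y}
Y_j(n)=\sum_{k=0}^n\binom nk\frac{\beta_k}{\nu_j+(k+1)\theta}.
\end{equation}
We have $\beta_0=\theta$. For $n\le H$, Lemma \ref{L:base} gives $|B(n)-\theta-c(n)|\le H\theta^2L^2/\Lambda$. For $k\ge1$, the $k$th forward difference of $c(n)=\mu-\mu^2/(\mu+n\theta)$ at zero is
\[\frac{(-1)^{k+1}\mu^2\theta^kk!}{\mu(\mu+\theta)\cdots(\mu+k\theta)}.\]
For $k<H$, its reciprocal is moderate in absolute value. Hence $\beta_0,\dots,\beta_{H-1}$ are nonzero for a sufficiently large moderate $\Lambda$.

Now suppose that $\sum_ja_j=0$ and $\sum_ja_ju^\circ_\theta(n;j)=0$ for $0\le n<H$ and $\theta\in\Theta$. Then $\sum_ja_jY_j(n)=0$. Since \eqref{E:Y} is triangular with nonzero diagonal, the rational function
\[t\mapsto\sum_{j=1}^m\frac{a_j}{\nu_j+t}\]
vanishes at all $m-1$ points in \eqref{E:distinct}. Its numerator has degree at most $m-2$, because $\sum_ja_j=0$. The function is therefore identically zero, and so are its residues $a_j$.
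\end{proof}

As $\eps a_{ij}=O(\alpha)$, the routing probabilities are positive. We have thus constructed, in polynomial time, one distribution of depth two for all $\theta\in\Theta$.

\subsubsection{Proof that optimal policies play the selling game}

For $H<n\le L$, define $C(i,n)$ by the second sum in \eqref{E:a}. These numbers are $O(1)$. The \emph{pricing model} has the dynamics of the base model but allows only good actions. Its reward rate $\rho$ is $\mu C(i,n)$ while first phase $i$ is served with $n$ customers present, and zero otherwise. Let $(\gamma,w)$ solve its optimality equation, and put
\[\Delta(s,a)=\gamma-\rho(s,a)-G_aw(s)\ge0.\]
The following lemma is a first-order perturbation expansion in the spirit of \cite{Schweitzer}.

\begin{lemma}\label{L:expand}
In the constructed queue, $g^*=g_0+\eps\gamma+O(\eps^2)$. If $\pi$ is stationary and $g(\pi)\ge g^*-\eps^2$, then for every stock $x$ with $1\le|x|\le H$, the action $\pi(x)$ is good and $\Delta(x,\pi(x))=O(\alpha)$.
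\end{lemma}

\begin{proof}
Define $f$ on the states of the constructed queue by ignoring slow customers, setting $f=u+\eps w$ if there are at most $L$ regular customers, and setting $f=0$ otherwise. Let $\widehat G_a$ be the generator of this queue, and let
\[D(s,a)=g_0+\eps\gamma-r(s,a)-\widehat G_af(s).\]
Serving a slow customer changes $D$ by only $\eps^2$ relative to idling, so we treat it as idling.

Suppose that $s$ has fewer than $L$ regular customers. If $a$ is good and serves first phase $i$ with $n$ regular customers present, then \eqref{E:a} gives $\widehat G_af=G_af+\eps\mu C(i,n)+O(\eps^2)$. For the other good actions, $\widehat G_af=G_af$. For all actions, $\widehat G_af=G_au+O(\eps)$. Lemma \ref{L:base} now yields
\begin{align}
D(s,a)&\ge\eps\Delta(s,a)+O(\eps^2)&&\text{if $a$ is good,}\label{E:good}\\
D(s,a)&\ge c(1)/4&&\text{otherwise.}\label{E:bad}
\end{align}
Moreover, \eqref{E:good} is an equality when at most one customer is started.

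If $s$ has at least $L$ regular customers, then $D(s,a)=O(1)$, since $f$ can change only from states with at most $L+1$ of them. By \eqref{E:dom}, the probability of at least $L$ regular customers is $O(\alpha^L)=O(\eps^2)$ at every time.

Equation \eqref{E:dynkin} therefore gives $g(\pi)\le g_0+\eps\gamma+O(\eps^2)$ for every policy. For the reverse inequality, use good actions everywhere, and choose one with $\Delta=0$ whenever there are fewer than $L$ regular customers. This policy never has two started customers, so it attains $g_0+\eps\gamma+O(\eps^2)$.

Let $\pi$ be as in the statement. The stationary mean of $D$ is $O(\eps^2)$, and so is the stationary mean of its negative part. Hence $\PP_\pi(x)D(x,\pi(x))\le O(\eps^2)$. The stock $x$ can be reached from the empty state by $|x|$ consecutive arrivals, so the balance equations give
\[\PP_\pi(x)\ge e^{-\lambda/\theta}\prod_i\Big(\frac{\alpha p_i}{\lambda+\mu+H\theta}\Big)^{x_i}.\]
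Thus $D(x,\pi(x))\le O(\eps^2/\alpha^H)=O(\eps\alpha)$. By \eqref{E:bad} the action is good, and by \eqref{E:good} we have $\Delta(x,\pi(x))=O(\alpha)$.
\end{proof}

\begin{corollary}\label{C:play}
Let $\pi$ be a stationary policy of the constructed queue with $g(\pi)\ge g^*-\eps^2$, or a stationary policy of the pricing model with $\Delta(s,\pi(s))=0$ for all $s$. Then, for every stock $x$ with $1\le|x|\le H$,
\begin{equation}\label{E:play}
Q(x,\pi(x))\ge\max_{i:x_i>0}Q(x,i)-\delta.
\end{equation}
\end{corollary}

\begin{proof}
Let $w^\circ$ be the solution of the pricing model without arrivals. Apply Lemma \ref{L:finite}(ii) to that model, on the states with at most $H$ customers, with $f(s)$ equal to $W$ evaluated at the fresh part of $s$. By \eqref{E:game}, $\psi=0$ in states without started customers. In the other states $|\psi|\le2\theta H\|W\|$, and the expected time spent there is at most $H/\Lambda$. Since $W$ does not depend on $\Lambda$, Lemma \ref{L:finite}(iii) gives
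\[|w(s)-f(s)|\le2\theta H^2\|W\|/\Lambda+O(\alpha)\le\delta/4\qquad\text{for }|s|\le H.\]
The only part of $-\Delta(x,i)/\mu$ that depends on $i$ is $C(i,|x|)$ plus the mean of $w$ just after first phase $i$ finishes. This part is within $\delta/4$ of $Q(x,i)$. Since $\Delta\ge0$, it follows that
\[\max_{i'}Q(x,i')-Q(x,i)\le\Delta(x,i)/\mu+\delta/2.\]
Both kinds of policy have $\Delta(x,\pi(x))=O(\alpha)$, which proves \eqref{E:play}.
\end{proof}

\begin{theorem}\label{T:any}
Let $\lambda>0$ be rational, let $I,H\ge2$, and let $\Theta$ be a finite set of positive rationals satisfying \eqref{E:distinct}. For each $\theta\in\Theta$ and each $1\le n\le H$, choose any priority order on $\{1,\dots,I\}$. There exist a phase-type distribution of depth two, whose initial phases include $1,\dots,I$, and a number $\eta>0$ with the following property. For each $\theta\in\Theta$, every stationary policy with $g(\pi)\ge g^*-\eta$ follows the order chosen for $(\theta,n)$ in every state that consists of $n\le H$ customers in phases $1,\dots,I$.
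\end{theorem}

\begin{proof}
Let $C_\theta(i,n)$ be $(2I+1)^n$ times the rank of $i$ in the chosen order, where ranks run from $1$ for the lowest priority to $I$ for the highest. If $|y|=n-1$, then
\[0\le W(y)\le I\sum_{k=1}^{n-1}(2I+1)^k\le(2I+1)^n/2.\]
So if $|x|=n$, the $Q$-value of the highest ranked class present exceeds all the others by at least $(2I+1)^n/2>1$. Apply Corollary \ref{C:play} with $\mu=\delta=1$ and $p_i=1/I$, and take $\eta=\eps^2$.
\end{proof}

Opposite orders for $n=2$ and $n=3$ give a queue in which no fixed priority ordering of the phases is optimal. Opposite orders for two abandonment rates give a distribution for which no stationary policy is optimal at both.

\subsection{Hardness of the Policy and Value Problems}

We now fix $\Theta=\{\theta\}$. The following theorem states that every language in PSPACE has a public-coin interactive proof. Unused bits are inserted so that the two parties alternate single bits.

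\begin{theorem}[Shamir \cite{Shamir}; Goldwasser and Sipser \cite{GS}]\label{T:IP}
Let $\mathcal L$ be a language in PSPACE. For each input length, one can construct, in time polynomial in that length, a Boolean circuit $F(\omega,\xi_1,\eta_1,\dots,\xi_d,\eta_d)$ such that
\[\val(\omega):=\max_{\xi_1}\E_{\eta_1}\cdots\max_{\xi_d}\E_{\eta_d}F(\omega,\xi_1,\eta_1,\dots,\xi_d,\eta_d)\]
is at least $2/3$ if $\omega\in\mathcal L$ and at most $1/3$ otherwise. Here the $\xi_k$ are bits and the $\eta_k$ are independent fair bits.
\end{theorem}

\subsubsection{Construction of the prices}

As in \cite{PPSW}, unsold items represent true literals, and constraints are checked by buyers who rarely appear. Two features of our game need a different construction: no sale is certain, and in the value problem the number of items of each class is random.

Replace each $\eta_k$ by the exclusive or of $\ell$ new inputs $\eta_{k1},\dots,\eta_{k\ell}$. Let $\mathcal V$ be the set of inputs and gates of the resulting circuit, viewed as Boolean variables, and let $o$ be the output gate. We may assume that each gate has at most two inputs, so that it is described by at most four clauses. Since $|\mathcal V|$ grows linearly in $\ell$, we can choose $\ell$ of polynomial size with
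\begin{equation}\label{E:ell}
|\mathcal V|(2/3)^\ell\le1/600.
\end{equation}
Let $\mathcal E\subset\mathcal V$ consist of the bits of $\omega$ and the $\eta_{kl}$, and put $\kappa=|\mathcal E|+1$.

There are \emph{literal} classes $v$ and $\bar v$ for each $v\in\mathcal V$, a \emph{token} class $t_v$ for each $v\in\mathcal E$, a special class $z$, and a \emph{filler} class. A \emph{test} is a weighted set of classes, and a stock \emph{passes} it if one of those classes is present. The tests are:
\begin{enumerate}
\item[(T1)] $\{v,\bar v\}$ for each $v\in\mathcal V$, with weight $2\kappa$;
\item[(T2)] each gate clause, and $\{t_v,\bar v\}$ for each $v\in\mathcal E$, with weight $\kappa$;
\item[(T3)] $\{v\}$ for each $v\in\mathcal E$, with weight $1$;
\item[(T4)] $\{z,o\}$, with weight $1$.
\end{enumerate}
Let $\Omega$ be their total weight. Define $\loss(y)$ to be $\kappa$ times the number of literal items in the stock $y$, plus the weight of the tests that $y$ fails.

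\begin{lemma}\label{L:loss}
Given a stock $y$, set $v\in\mathcal E$ to one exactly when $t_v$ is present, set $\xi_k$ to one exactly when the literal $\xi_k$ is present, and evaluate the gates. Let $F$ be the output, and let $n_0$ be the number of variables in $\mathcal E$ that are zero. Then
\[\loss(y)\ge\kappa|\mathcal V|+n_0+\one_{y_z=0}(1-F).\]
Equality holds if the literal items of $y$ are exactly one copy of each true literal.
\end{lemma}

\begin{proof}
The right side is at most $\kappa|\mathcal V|+\kappa$. The literal items of a variable and its test (T1) together contribute $\kappa$ if there is exactly one such item, and at least $2\kappa$ otherwise. We may therefore assume that the literal items form a truth assignment and that all tests (T2) are passed. In this assignment, each $v\in\mathcal E$ whose token is absent is false. If some further variable of $\mathcal E$ is false, the tests (T3) contribute at least $n_0+1$, which suffices. Otherwise the assignment is the one in the statement, and equality holds.
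\end{proof}

Set
\[q=\frac1{200\Omega^2},\qquad M=1000\,(2\ell|\mathcal V|+|\mathcal E|+1),\qquad T_0=\frac{400\kappa M(d+1)}{q},\]
and let $T_1$ be the least integer with $(1-q)^{T_1}\le1/2$. We define a sequence of \emph{rounds}, each of which lists some classes at a price.
\begin{enumerate}
\item For $k=1,\dots,d$ in turn, there is first a block of $T_0$ rounds listing $\xi_k$ and $\bar\xi_k$ at price $q\kappa$. It is followed, for each $l\le\ell$, by a block of $T_1$ rounds listing the token of $\eta_{kl}$ at price $1$.
\item Next, a block of $T_0$ rounds lists all the remaining literal classes at price $q\kappa$.
\item Finally, each test has one round, which lists its classes at a price equal to its weight.
\end{enumerate}
Let $T$ be the number of rounds, and put
\[H=\frac{200\kappa T^2(T+2M)}{q},\qquad\mu=\frac{\theta Hq}{1-q},\qquad\delta=\frac q{20}.\]
Round $t$ defines $C(i,H-t)$ for the classes that it lists. In addition, $C(z,H)=\zeta q$, where $\zeta$ is either $0.45$ or $0.55$. All other prices are zero. The class probability $p_i$ is $\ell/H$ for a literal, $1/H$ for a token, and $1/(10H)$ for $z$, with the remainder going to the filler. The integer $H$ and the length of the data are polynomial in the size of the circuit.

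A stock is \emph{proper} if (a) every literal class is present, (b) for each $k$, the token of some $\eta_{kl}$ has exactly one copy, and (c) there are at most $M$ non-filler items. It \emph{encodes} the string $\omega$ whose ones are the bits with a token present.

We analyze the selling game through an \emph{ideal game} with the same $T$ rounds, in which no items are lost. In each round a buyer appears independently with probability $q$, and the player may then sell one listed item or decline. Let $J(y)$ be the optimal expected revenue from stock $y$. It ignores fillers and is nondecreasing in $y$. The next lemma is proved in the Appendix.

\begin{lemma}\label{L:ideal}
If $|y|=H-1$ and $y$ has at most $M$ non-filler items, then $|W(y)-J(y)|\le q/100$.
\end{lemma}

\begin{lemma}\label{L:J}
If $y$ is proper and encodes $\omega$, then
\[\big|J(y)-\Phi(y)+q\one_{y_z=0}(1-\val(\omega))\big|\le q/50,\]
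where $\Phi(y)$ depends only on the literal and token items of $y$.
\end{lemma}

\begin{proof}
Set $\eta_{kl}=1$ if the number of copies of its token exceeds the number of buyers in its block, and $\eta_{kl}=0$ otherwise. These bits are independent and do not depend on the strategy. For a token with one copy, $\PP(\eta_{kl}=1)=(1-q)^{T_1}$ is within $q/2$ of $1/2$. By (b), $\PP(\eta_k=1)$ is also within $q/2$ of $1/2$. Furthermore, $\eta_k$ is independent of everything before its token blocks. Suppose that each $\xi_k$ must be chosen before the token blocks of $\eta_k$. Backward induction then shows that the largest possible value of $\E F$ is within $dq/2$ of $\val(\omega)$.

Let $y'$ be the stock when the test rounds begin, and let $\Omega'$ be the weight of the tests that it passes. The expected revenue from these rounds is at most $q\Omega'$. Selling to the first buyer when possible earns at least $q(1-q\Omega)\Omega'\ge q\Omega'-q^2\Omega^2$. Let $n_{\rm lit}$ be the number of literal items in $y$. Then $J(y)$ is within $q^2\Omega^2$ of the largest expected value of
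\[Z=(\text{number of tokens sold before the tests})+q\kappa n_{\rm lit}+q\Omega-q\loss(y').\]
Let $U$ be the sum, over the token blocks, of the smaller of the number of copies and the number of buyers. Let $\xi_k$ indicate that the literal $\xi_k$ is present after its block. Evaluate $F$ and $n_0$ at $\omega$, these $\xi_k$, and the $\eta_{kl}$ defined above. We claim that
\begin{equation}\label{E:Z}
Z\le U+q\kappa n_{\rm lit}+q\Omega-q\kappa|\mathcal V|-qn_0-q\one_{y_z=0}(1-F).
\end{equation}
If $U$ tokens are sold, the token of $\eta_{kl}$ is in $y'$ exactly when $\eta_{kl}=1$, and \eqref{E:Z} is Lemma \ref{L:loss}. Otherwise at most $U-1$ are sold, and \eqref{E:Z} follows from $\loss(y')\ge0$ and $q\kappa(|\mathcal V|+1)\le1$. Define $\Phi(y)$ as the expectation of the right side of \eqref{E:Z} without its last term. This quantity does not depend on the strategy or on $y_z$.

For the lower bound, sell a token whenever possible in the token blocks, and choose the intended values of the $\xi_k$ to maximize $\E F$. In each literal block, sell until only one copy of each true literal listed there is left. By (a), (c), and Lemma \ref{L:loss}, this attains the right side of \eqref{E:Z} at the intended values, provided that each of the $d+1$ literal blocks has at least $M$ buyers. By Chebyshev's inequality, this fails with probability at most $4(d+1)/(qT_0)=1/(100\kappa M)$. In that case $y'$ has at most $M$ extra literal items, which raises the loss by at most $\kappa M$. The expected shortfall in $Z$ is thus at most $q/100$.

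The errors sum to at most $q(q\Omega^2+dq/2+1/100)\le q/50$.
\end{proof}

\begin{corollary}\label{C:z}
Let $x$ be a proper stock that encodes $\omega$, with $|x|=H$ and $x_z=1$. For either value of $\zeta$, a policy satisfying \eqref{E:play} has $\pi(x)=z$ if and only if $\omega\in\mathcal L$.
\end{corollary}

\begin{proof}
By Lemmas \ref{L:ideal} and \ref{L:J}, $Q(x,z)$ is within $0.03q$ of $\zeta q+\Phi(x)-q(1-\val(\omega))$, and the $Q$-value of the filler is within $0.03q$ of $\Phi(x)$. For any other class $i$, the monotonicity of $J$ gives $Q(x,i)\le J(x)+0.01q\le\Phi(x)+0.03q$. Hence $Q(x,z)-\max_{i\ne z}Q(x,i)$ is within $0.06q$ of $q(\zeta-1+\val(\omega))$. It exceeds $\delta$ if $\val(\omega)\ge2/3$ and is below $-\delta$ if $\val(\omega)\le1/3$.
\end{proof}

\subsubsection{Proof of hardness of the policy problem}\label{S:policy}

Apply the construction of Section \ref{S:prices} to these data with $\zeta=0.45$, and take $b$ with $2^{-b}=\eps^2$. Given $\omega$, let $x$ have one item of each literal class, one token for each $\eta_{kl}$, one token for each bit of $\omega$ equal to one, one item of class $z$, and enough fillers to make $|x|=H$. By Corollaries \ref{C:play} and \ref{C:z}, any solver of the policy problem returns $z$ in state $x$ if and only if $\omega\in\mathcal L$.

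The reduction takes polynomial time. Note also that the distribution depends only on the length of $\omega$, and that it has more than $H$ phases.

\subsubsection{Proof of hardness of the value problem}\label{S:value}

Now build $\omega$ into the circuit as constants, so that $\mathcal E$ consists of the $\eta_{kl}$ alone. Let $X_n$ be the stock formed by $n$ independent items with class probabilities $p_i$.

\begin{lemma}\label{L:random}
For a policy satisfying \eqref{E:play}, the probability $\PP(\pi(X_H)=z)$ is at least $0.08$ if $\omega\in\mathcal L$ and at most $0.015$ otherwise.
\end{lemma}

\begin{proof}
The mean number of non-filler items is at most $M/1000$, so (c) fails with probability at most $0.001$. By Poisson approximation of this number, the non-filler counts are within $(M/1000)^2/H\le10^{-6}$ in total variation of independent Poisson counts with the same means. For the Poisson counts, (a) or (b) fails with probability at most
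\[2|\mathcal V|e^{-\ell}+d(1-e^{-1})^\ell\le3|\mathcal V|(2/3)^\ell\le0.005,\]
by \eqref{E:ell}. So $X_H$ is proper with probability at least $0.99$. It has exactly one item of class $z$ with probability at least $0.09$, and more than one with probability at most $0.005$. The result follows from Corollary \ref{C:z}.
\end{proof}

\begin{lemma}\label{L:stat}
For every stationary policy $\pi$ of the pricing model and every stock $x$ with $|x|=n\le H$,
\[\PP_\pi(x)=\frac{\alpha^n\,\PP(X_n=x)}{\prod_{k=1}^n(\mu+k\theta)}+O(\alpha^{n+1}).\]
\end{lemma}

\begin{proof}
The case $n=0$ follows from \eqref{E:dom}. For $n\ge1$, the state $x$ is entered either by an arrival or by a departure from a state with $n+1$ customers. The latter states have total probability $O(\alpha^{n+1})$. The policy does not idle in $x$, so the balance equation is
\[(\alpha+\mu+n\theta)\PP_\pi(x)=\alpha\sum_{i:x_i>0}p_i\PP_\pi(x-e_i)+O(\alpha^{n+1}).\]
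Since $\PP(X_n=x)=\sum_ip_i\PP(X_{n-1}=x-e_i)$, the claim follows by induction. The constants remain moderate over $H$ steps.
\end{proof}

Construct two queues with the same $\Lambda$ and $\alpha$, one for $\zeta=0.45$ and one for $\zeta=0.55$, and mark them by superscripts $-$ and $+$. They have the same base model. Their pricing models have the same dynamics, and their prices differ only by $q/10$ at $(z,H)$ and by $O(1)$ at queue lengths above $H$. Let $\gamma^\pm(\pi)$ be the average rewards of a stationary policy $\pi$ in the two pricing models. The number of stocks of size $H$ is moderate, so Lemma \ref{L:stat} and \eqref{E:dom} give
\[\gamma^+(\pi)-\gamma^-(\pi)=\Gamma\big(\PP(\pi(X_H)=z)+O(\alpha)\big),\qquad\Gamma:=\frac{\mu q\alpha^H}{10\prod_{k=1}^H(\mu+k\theta)}.\]
Let $\pi^\pm$ attain the maxima in the two optimality equations. Then
\[\gamma^+(\pi^-)-\gamma^-(\pi^-)\le\gamma^+-\gamma^-\le\gamma^+(\pi^+)-\gamma^-(\pi^+).\]
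By Lemma \ref{L:expand} and $\eps/\Gamma=O(\alpha)$, the optimal throughputs $g^\pm$ of the two queues satisfy
\[\frac{g^+-g^-}{\eps\Gamma}=\frac{\gamma^+-\gamma^-}{\Gamma}+O(\alpha).\]
By Corollary \ref{C:play} and Lemma \ref{L:random}, this ratio is at least $0.07$ if $\omega\in\mathcal L$ and at most $0.025$ otherwise. Two calls to a solver of the value problem, with $2^{-b}\le\eps\Gamma/200$, therefore decide whether $\omega\in\mathcal L$. The required $b$ is polynomial.

Sections \ref{S:policy} and \ref{S:value} give the main result.

\begin{theorem}\label{T:hard}
Fix any rational $\lambda,\theta>0$. The policy problem and the value problem are PSPACE-hard, even for phase-type distributions of depth two. Moreover, suppose that every such distribution has an optimal stationary policy whose actions in the states with $|s|\le K$ are computed by a Boolean circuit of size polynomial in the length of the distribution. Then $\mathrm{PSPACE}\subseteq\mathrm{P/poly}$.
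\end{theorem}

\begin{proof}
Only the last claim remains. In Section \ref{S:policy}, one distribution serves for all inputs $\omega$ of a given length, and $|x|=H\le K$. Composing the map $\omega\mapsto x$ with the circuit of an optimal policy gives circuits of polynomial size for $\mathcal L$.
\end{proof}

The slow customers make the constructed queues overloaded, but this is not the source of the hardness. If $\lambda$ is part of the input, we may take $\lambda=\alpha$ and omit them. The proofs are unchanged, and the load is then at most $\alpha(1/\mu+1/\Lambda)<1$.

\section{Acyclic Phase-Type Service Times}

We now give the matching upper bound. In this section the distribution is any acyclic one, and $\bar\mu=\max_k\mu_k$.

\begin{theorem}\label{T:space}
Fix any rational $\lambda,\theta>0$. For acyclic phase-type distributions, the policy problem and the value problem can be solved in polynomial space.
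\end{theorem}

\begin{proof}
We first truncate the buffer. Put $\eta=2^{-b}/4$. Let $(g_L,h)$ and $\tau$ be as in Lemma \ref{L:finite}, with $\alpha=\lambda$, $\rho=r$, and all actions allowed. Extend $h$ by zero to $|s|>L$. With the generator of the original queue, the optimality equation still holds for $|s|<L$. For $|s|\ge L$,
\[|r(s,a)+G_ah(s)-g_L|\le B_L:=\bar\mu+4\tau\bar\mu\big(\lambda+\bar\mu+(L+1)\theta\big).\]
We can choose $L$ of polynomial size with $B_L(\lambda/\theta)^L/L!\le\eta$. By \eqref{E:dom} and \eqref{E:dynkin}, we then have $|g^*-g_L|\le\eta$. Also, any stationary policy that comes within $\eta$ of the maximum in every state with $|s|<L$ has throughput at least $g_L-2\eta\ge g^*-3\eta$. It therefore suffices to compute $g_L$ and any given $h(s)$ to polynomially many bits.

For $\gamma\in[0,\bar\mu]$, define in the finite model
\[h_\gamma(s)=\sup_\pi\E_s^\pi\int_0^{T_\emptyset}(r-\gamma)\,\mathrm{d}t,\]
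where actions are chosen at jump times. By acyclicity, each customer causes at most $K+2$ jumps. From any state and under any policy, the expected number of jumps before $T_\emptyset$ is therefore at most $(K+2)(L+\lambda\tau)$. Let $R$ be an integer of polynomial size that bounds this number. Applying Markov's inequality repeatedly, the probability that the system has not emptied within $2Rk$ jumps is at most $2^{-k}$. Stopping after $2Rk$ jumps thus changes $h_\gamma$ by at most $2^{-k}\bar\mu\tau$.

The stopped problem is solved by a dynamic programming recursion of depth $2Rk$. We evaluate it depth first, storing one state and a bounded number of counters and rounded partial results at each level. Maxima and averages do not amplify errors, so rounding errors only add across levels. Hence $h_\gamma(s)$ can be computed to polynomially many bits in polynomial space.

Finally, $h_{g_L}=h$ by \eqref{E:rep} in the Appendix. The function $h_\gamma$ is nonincreasing in $\gamma$, and $\|h_\gamma-h_{\gamma'}\|\le\tau|\gamma-\gamma'|$. Put $\varphi(\gamma)=\lambda\sum_k\sigma_kh_\gamma(e_k)-\gamma$. The optimality equation in the empty state gives $\varphi(g_L)=0$. Since $\varphi$ is decreasing and $|\varphi(\gamma)|\ge|\gamma-g_L|$, bisection finds $g_L$ to the required accuracy: an approximate evaluation of $\varphi(\gamma)$ either determines its sign or certifies that $\gamma$ is close to $g_L$. Evaluating $h_\gamma(s)$ at the resulting $\gamma$ then approximates $h(s)$.
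\end{proof}

Together with Theorem \ref{T:hard}, this shows that both problems are complete for polynomial space, under the reductions defined in Section \ref{S:two}, for acyclic distributions and for every fixed depth bound of at least two.

\section{Concluding Remarks}

We have classified throughput maximization for a single server with a common abandonment rate and observable acyclic phases. At depth one, SREPT is optimal for every abandonment rate \cite{WAD}. From depth two on, the problem is complete for polynomial space, and optimal priorities can depend on both the queue length and the abandonment rate. Unless $\mathrm{P}=\mathrm{PSPACE}$, Klimov's rule therefore has no exact, efficiently computable extension to impatient customers, and further exact results must use special structure in the service time distribution. Our proofs do not address a bounded total number of phases, unobservable phases, or accuracy that is only inverse polynomial. It would also be interesting to know whether cyclic phase-type distributions make the problem harder still.

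\section*{Appendix}

\noindent\textbf{Proof of Lemma \ref{L:finite}}

\begin{proof}
The model is finite, and the empty state is reachable from every state under every policy. After uniformization it is a unichain Markov decision process, so the optimality equation has a solution, and $\gamma$ is the optimal average reward \cite[Section 8.4]{Put}. We normalize $h(0)=0$. The bounds \eqref{E:dom} remain valid with a finite buffer, so $\E_sT_\emptyset\le\tau$.

For $f$ and $\psi$ as in (ii), we have $\rho-\gamma-\psi\le-G_af$ for all actions, with equality for a maximizing action. Dynkin's formula up to time $T_\emptyset$ gives
\begin{equation}\label{E:rep}
f(s)=\max_\pi\E_s^\pi\int_0^{T_\emptyset}(\rho-\gamma-\psi)\,\mathrm{d}t,\qquad h(s)=\max_\pi\E_s^\pi\int_0^{T_\emptyset}(\rho-\gamma)\,\mathrm{d}t.
\end{equation}
This proves (ii) and uniqueness. Since $|\gamma|\le\|\rho\|$, it also gives $\|h\|\le2\tau\|\rho\|$.

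The stationary probability of a nonempty system is at most $\alpha/\theta$, so $|\gamma|\le\alpha\|\rho\|/\theta\le\alpha\tau\|\rho\|$. For $f=h^\circ$, the function $\psi$ equals the arrival term of $G_ah^\circ$ minus $\gamma$. Hence $\|\psi\|\le2\alpha\|h^\circ\|+|\gamma|\le5\alpha\tau\|\rho\|$, and (iii) follows from (ii).
\end{proof}

\noindent\textbf{Proof of Lemma \ref{L:ideal}}

\begin{proof}
Let $J_t$ be the value of the ideal game from round $t$ on, with $J_{T+1}=0$. Each $J_t$ is nondecreasing in the stock, and all revenues lie in $[0,2\kappa T]$. Let $E_t$ be the largest value of $|W(y)-J_t(y)|$ over stocks with $|y|=H-t$ and at most $M$ non-filler items. All prices after round $T$ are zero, so $E_{T+1}=0$.

Fix $t\le T$ and such a stock $y$, and put $n=H-t$. A filler is present because $H-T>M$. Selling a filler corresponds to declining the buyer, and by monotonicity selling any other unlisted item is no better. Therefore
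\[J_t(y)=q\max_{i:y_i>0}\big\{C(i,n)+J_{t+1}(y-e_i)\big\}+(1-q)J_{t+1}(y).\]
Compare this with \eqref{E:game}. Since $q=\mu/(\mu+H\theta)$, the sale probability $\mu/(\mu+n\theta)$ is within $T/H$ of $q$. A lost item is a non-filler with probability at most $M/(H-T)\le2M/H$. Hence
\[E_t\le E_{t+1}+2\kappa T\,\frac{T+2M}{H}.\]
Summing over $t$ gives $E_1\le2\kappa T^2(T+2M)/H=q/100$.
\end{proof}

\end{document}
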